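# Lag vs. Phase: On the Rank that an EMA Teacher Adds to a Linear JEPA

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential moving average (EMA) teacher of a Joint-Embedding Predictive Architecture (JEPA) does not move the fixed points of training. For a symmetric predictor, the drive–decay theory of De Melo Costa et al. shows that it cannot change which modes escape collapse either. We ask what it does when the predictor is random, and find that it can almost double the rank of the learned representation. We determine the limit of the jointly trained linear JEPA for every EMA rate, starting from a normal predictor and a small isotropic encoder. For a wide random orthogonal predictor with drive-to-decay ratio $\mu>1$, stop-gradient alone learns a fraction $\frac1\pi\arccos\mu^{-1}$ of the embedding dimensions. The best EMA rate equals the decay rate, and it raises this fraction to $\frac2\pi\arccos\mu^{-1/2}$. For Gaussian predictors, whose modes do not decouple, we derive the exact large-width fraction of unstable modes. It is below one half without EMA and can approach one with it.

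## 1 Introduction

A JEPA trains an encoder and a predictor to match the output of a teacher. The teacher is either a detached copy of the encoder, as in SimSiam (Chen and He, 2021), or a moving average of it, as in BYOL (Grill et al., 2020). The two procedures have the same equilibria (Ponce et al., 2025). Yet small SimSiam models lose part of their embedding dimensions, and EMA matters in that regime (Li et al., 2022).

De Melo Costa et al. (2026) explain escape from collapse as a competition between a drive $\gamma$ and a decay $\sigma$. When the drive is real, a mode escapes exactly when $\mu=\gamma/\sigma>1$. The escaping modes give a *rank budget* for the linearised flow, and the EMA rate $\beta$ only sets their speed. A randomly initialised predictor, however, has complex eigenvalues, so each drive also has a *phase*.

How many dimensions does a random predictor let a JEPA learn, and does the answer depend on the teacher? We show that the teacher's lag compensates for the predictor's phase, and that the dimensions gained in this way are kept for all time. Our main contributions are:

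- **The trained rank.** For a normal predictor and a small isotropic encoder, every supercritical direction is fully learned and every subcritical direction vanishes. This is a global result for the nonlinear flow, with anisotropic data and any predictor learning rate (Theorems 3.3 and 3.4).
- **An optimal EMA rate.** For a random orthogonal predictor, the rank follows an arccosine law that peaks at $\beta=\sigma$. The gain over stop-gradient there is a factor between $\sqrt2$ and $2$ (Corollary 4.1).
- **An exact count without decoupling.** We compute the limiting fraction of unstable modes for Gaussian and other orthogonally invariant predictors. It is positive exactly when the mean square of the stability ratios exceeds one (Theorem 4.2 and Corollary 4.3).

## 2 Related Work

**The drive–decay framework.** The closest work is De Melo Costa et al. (2026). Their appendix already gives the escape inequality for one complex mode, including for orthonormal predictors, and that inequality involves $\beta$. It is the first assertion of Lemma 3.2 below. They do not count these modes or follow them after escape. Their rank bound assumes a real drive and a fixed predictor, and their joint-training estimate stops while the encoder is still small.

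**Training dynamics of non-contrastive learning.** Tian et al. (2021) found the conservation law that we use. They study EMA with a symmetric predictor and a teacher proportional to the student, which excludes phase effects. Reduction to scalar modes through orthogonal initialisation goes back to Saxe et al. (2014), and Littwin et al. (2024) use it for JEPAs. Ponce et al. (2025) study equilibria and their local stability. Arbel et al. (2026) prove convergence for stop-gradient with an instantaneously optimal predictor and leave EMA open. We know of no published formula for the trained rank as a function of the EMA rate.

**Random matrices and feedback.** Our count builds on the single ring theorem (Haagerup and Larsen, 2000; Guionnet et al., 2011). We use the invertibility bound of Rudelson and Vershynin (2014) and an orthogonal version of a moment formula of Fyodorov and Khoruzhenko (2006). Mean-square spectral boundaries also occur for structured networks with independent couplings (Ahmadian et al., 2015). Destabilisation by phase lag is classical in feedback theory, and the function $J$ in Appendix D is a version of Bode's sensitivity integral. Appendix B uses the convex-hull principle familiar from consensus dynamics.

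## 3 Lag vs. Phase: Theoretical Analysis of the Coupled Dynamics

### 3.1 Linear model

We use the model of De Melo Costa et al. (2026), with encoder $W\in\mathbb R^{d\times N}$, teacher $Y\in\mathbb R^{d\times N}$ and predictor $P\in\mathbb R^{d\times d}$. Let $\Sigma_{11}$ be the context covariance, $\Sigma_{X1}$ the cross-view covariance and $p_{tgt}$ the target keep probability. The flow is

$$
\dot W=P^\top E,\qquad \dot P=\eta EW^\top,\qquad \dot Y=\beta(W-Y),\qquad E=p_{tgt}Y\Sigma_{X1}-PW\Sigma_{11},\tag{1}
$$

with $Y(0)=W(0)=W_0$, $P(0)=P_0$ and $\eta>0$. We write $\beta=\infty$ for stop-gradient alone, meaning $Y\equiv W$.

**Assumption 3.1 (Data-side decoupling).** The matrices $\Sigma_{11}$ and $p_{tgt}\Sigma_{X1}$ share an orthonormal eigenbasis $u_k$, with positive eigenvalues $a_k$ and $a_k\rho_k$.

This holds exactly for independent masking of standardised, non-degenerate features. We call $\zeta=(a,\rho)$ a *data mode*. At $W=Y=0$, each data mode contributes the Jacobian block

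$$
\mathcal J_\zeta(P)=\begin{pmatrix}-aP^\top P& a\rho P^\top\\ \beta I&-\beta I\end{pmatrix}.
$$

When $\beta=\infty$, the block is $a\rho P^\top-aP^\top P$.

### 3.2 The escape arc

Let $P$ be normal, with an eigenvalue $p=|p|e^{i\theta}\ne0$, where $|\theta|\le\pi$. Its decay, drive and stability ratio are $\sigma=a|p|^2$, $\gamma=a\rho|p|$ and $\mu=\gamma/\sigma$. Its growth rates solve

$$
(1+\lambda/\beta)(\lambda+\sigma)=\gamma e^{-i\theta}.\tag{2}
$$

Put $h=\beta\sigma/(\beta+\sigma)^2\in[0,\frac14]$, with $h=0$ when $\beta=\infty$.

**Lemma 3.2 (Escape arc).** The largest real part of a root of (2) has the sign of

$$
m=\mu\cos\theta+h\mu^2\sin^2\theta-1 .
$$

If $\mu\le1$, then $m\le0$, strictly for $\theta\neq0$. If $\mu>1$, then $m$ has the sign of $\theta_*-|\theta|$, where $\theta_*\in(0,\pi)$ is strictly increasing in $h$ and

$$
\cos\theta_*=\frac{2(1-h\mu^2)}{\mu\big(1+\sqrt{1-4h+4h^2\mu^2}\big)}.\tag{3}
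$$

The proof is in Appendix A. We set $\theta_*=0$ when $\mu\le1$.

The lemma concerns the linearised flow only. A mode with $\mu\cos\theta<1$ grows solely through an oscillation between student and teacher. It could stop growing, or collapse again, once the predictor moves. We now show that it is learned completely.

### 3.3 The trained rank under joint training

The initial encoder enters through the matrix-valued measure

$$
\Gamma=\sum_k (W_0u_k)(W_0u_k)^\top\delta_{\zeta_k}.
$$

Indeed, $W(t)u_k=\mathsf W_{\zeta_k}(t)W_0u_k$, where $\mathsf W_\zeta(0)=\mathsf Y_\zeta(0)=I$, $\mathsf E_\zeta=a(\rho\mathsf Y_\zeta-P\mathsf W_\zeta)$ and

$$
\dot{\mathsf W}_\zeta=P^\top\mathsf E_\zeta,\qquad
\dot{\mathsf Y}_\zeta=\beta(\mathsf W_\zeta-\mathsf Y_\zeta),\qquad
\dot P=\eta\int\mathsf E_\zeta\,\Gamma(d\zeta)\,\mathsf W_\zeta^\top .\tag{4}
$$

Moreover, $WW^\top=\int\mathsf W_\zeta\Gamma(d\zeta)\mathsf W_\zeta^\top$.

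We call the initialisation *isotropic* if $\Gamma=\varepsilon^2I\,\tau$ for a probability measure $\tau$ with compact support $K\subset(0,\infty)^2$. This is exact for isotropic data when $W_0W_0^\top=\varepsilon^2I$. For general data it is the wide-input limit of a Gaussian encoder (Theorem 3.4).

Let $\rho_\star=\max_K\rho$. Call $p\ne0$ *supercritical* if $\max_{\zeta\in K}m>0$, and *subcritical* if $\max_{\zeta\in K}m<0$.

**Theorem 3.3 (Trained rank).** Fix $\tau$, $\eta>0$ and $\beta\in(0,\infty]$. Let $P_0=\sum_\ell p_\ell v_\ell v_\ell^*$ be real and normal, with each eigenvalue either supercritical or subcritical. Let $\mathcal S$ index the supercritical eigenvalues. For all sufficiently small $\varepsilon>0$, the isotropic solution of (4) exists for all $t\ge0$, and

$$
\lim_{t\to\infty}WW^\top=\sum_{\ell\in\mathcal S}\Big(\varepsilon^2+\frac{\rho_\star^2-|p_\ell|^2}{\eta}\Big)v_\ell v_\ell^*,
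\qquad \lim_{t\to\infty}Pv_\ell=\rho_\star v_\ell\quad(\ell\in\mathcal S).
$$

The limit of $WW^\top$ has rank exactly $|\mathcal S|$. For every $\delta>0$, the encoder's weight on data modes with $\rho<\rho_\star-\delta$ tends to zero.

Thus the extra directions learn the most predictable features, just as the ordinary ones do. The proof (Appendix B) finds a convex cone that confines the phases of the predictor and of the teacher's lag. The cone rules out a return to collapse, after which all phases contract to zero.

The conclusion does not depend on exact isotropy.

**Theorem 3.4 (Gaussian encoders).** Keep the setting of Theorem 3.3, with $d$ and a sufficiently small $\varepsilon$ fixed. Let $W_0$ have independent $\mathcal N(0,\varepsilon^2/N)$ entries. Suppose the data modes lie in $K$ and their empirical law tends to $\tau$ as $N\to\infty$.

1. On every bounded time interval, $(P,WW^\top)$ converges uniformly in probability to the isotropic solution.
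2. Suppose $K$ is finite and exactly one of its points has $\rho=\rho_\star$. Then, with probability tending to one, the solution of (1) converges as $t\to\infty$, and $W(\infty)$ has rank exactly $|\mathcal S|$.

The proof is in Appendix C.

## 4 Controlling the Rank: Random Predictors

**Orthogonal predictors.** Let $P_0=\alpha O$, with $\alpha>0$ and $O$ Haar distributed on $O(d)$. Write $r_d(\beta)$ for the trained rank in Theorem 3.3.

**Corollary 4.1 (Arccosine law).** Let $\mu=\rho_\star/\alpha>1$. As $d\to\infty$,

$$
\frac{r_d(\beta)}d\longrightarrow f(\beta):=\frac1\pi\max_{\zeta\in K}\theta_*\qquad\text{in probability.}
$$

Every finite $\beta$ has $f(\beta)>f(\infty)$, and

$$
f(\infty)=\lim_{\beta\downarrow0}f(\beta)=\frac1\pi\arccos\frac1\mu,
\qquad
\max_\beta f(\beta)=\frac2\pi\arccos\frac1{\sqrt\mu}.
$$

The maximum is attained at $\beta=a\alpha^2$, the decay rate of a most predictable mode $(a,\rho_\star)\in K$. The ratio $\max f/f(\infty)$ lies in $(\sqrt2,2)$ and tends to $2$ as $\mu\to\infty$.

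The proof is in Appendix A.

| $\mu$ | 1.25 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Stop-gradient alone | 0.205 | 0.333 | 0.420 | 0.468 | 0.497 |
| EMA with $\beta=\sigma$ | 0.295 | 0.500 | 0.667 | 0.795 | 0.936 |

*Table 1: Fraction of embedding dimensions learned, evaluated from Corollary 4.1.*

> Drive versus decay decides whether anything is learned. Lag versus phase decides how many dimensions are learned.

**Gaussian predictors.** A Gaussian matrix is not normal, so its drive and decay operators share no eigenbasis. We can still count its unstable modes.

Let $P_0=\alpha USV^\top$, where $U$, $V$ and $S=\operatorname{diag}(s_j)$ are independent, and $U,V$ are Haar orthogonal. We assume that:

- for some constant $C$, all $s_j$ lie in $[d^{-C},C]$ with probability tending to one;
- the empirical law of the $s_j^2$ converges weakly in probability to a law $\nu$ with $\nu(\{0\})=0$ and at least three support points.

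Independent $\mathcal N(0,\alpha^2/d)$ entries satisfy these conditions, with the Marchenko–Pastur law $\nu(dx)=\frac1{2\pi}\sqrt{(4-x)/x}\,dx$ on $(0,4)$.

Fix a data mode and put $\mu=\rho/\alpha$ and $b=\beta/(a\alpha^2)$. For non-real $\lambda$, define

$$
L(\lambda,x)=\frac{\mu^2x}{|1+\lambda/b|^2\,|\lambda+x|^2},\qquad
\chi(\lambda,x)=\frac{uL}{1-u+uL},
$$

where $u=u(\lambda)$ is the unique maximiser on $[0,1]$ of $\int\log(1-u+uL)\,d\nu$.

**Theorem 4.2 (Escape count without decoupling).** The number of eigenvalues of $\mathcal J_\zeta(P_0)$ with positive real part, divided by $d$, converges in probability to

$$
F(\mu,b)=\frac1\pi\int_0^\infty\!\!\int\chi(i\omega,x)\Big[\frac{x}{x^2+\omega^2}+\frac{b}{b^2+\omega^2}\Big]\nu(dx)\,d\omega .\tag{5}
$$

The second kernel is absent when $b=\infty$.

Each kernel can contribute at most one half. The first is the student's lag, and the second is the teacher's.

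**Corollary 4.3 (Mean-square boundary and doubling).**

1. For every $b$, $F(\mu,b)>0$ if and only if $\mu^2\int x^{-1}d\nu>1$.
2. $F(\mu,\infty)<\frac12$ for every $\mu$.
3. $F(\mu,b)\to1$ whenever $\mu\min(b,1/b)\to\infty$.

Both results are proved in Appendix D. The numbers $\mu/s_j$ are the singular-value stability ratios of De Melo Costa et al., so part 1 is a threshold on the second moment of their limiting law. For a Gaussian predictor that moment is infinite, and a positive fraction of modes escapes at every fixed scale $\alpha$.

**Why a factor of two.** The following argument needs no assumption on the data or the predictor. Put $P_0=\alpha P_1$, $\mathsf S=\Sigma_{11}\otimes P_1^\top P_1$ and $\mathsf G=p_{tgt}\Sigma_{X1}^\top\otimes P_1^\top$.

Without EMA, the Jacobian is $\alpha(\mathsf G-\alpha\mathsf S)$. As $\alpha\to0$, eigenvalues of $\mathsf G$ in the open left half-plane therefore give stable modes. With EMA, the substitution $\lambda=\sqrt{\alpha\beta}\,z$ turns the characteristic equation into

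$$
\det\Big[\big(z+\sqrt{\beta/\alpha}\big)\big(z+\sqrt{\alpha^3/\beta}\,\mathsf S\big)-\mathsf G\Big]=0 .
$$

For $\alpha^3\ll\beta\ll\alpha$, this tends to $\det(z^2-\mathsf G)=0$. The growth rates become square roots of the drives, which halves their phases. Every drive outside $(-\infty,0]$ then gives an unstable mode.

## 5 Discussion

EMA and stop-gradient share their equilibria, but they select different ones from the same initialisation. With step size $\mathrm{lr}$ and teacher momentum $m_{\rm ema}$, the rate is $\beta=(1-m_{\rm ema})/\mathrm{lr}$. Corollary 4.1 therefore suggests the rule $1-m_{\rm ema}=\mathrm{lr}\cdot\sigma$. A teacher that is much slower loses the gain, as does one that is much faster.

The results also give a second reading of the identity-biased predictor of De Melo Costa et al. By Theorem 3.3, $P_0=\alpha I$ with $\alpha<\rho_\star$ learns all $d$ dimensions at every EMA rate. A random orthogonal predictor with the same singular values learns fewer than half of them without EMA. Identity bias removes the phase, whereas EMA compensates for it.

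**Limitations.** The analysis concerns linear networks under population gradient flow without weight decay, and we report no experiments. The trained rank is proved for normal predictors and isotropic or wide Gaussian encoders. For a continuous data spectrum, the limit $N\to\infty$ precedes $t\to\infty$. For Gaussian predictors we prove the number of unstable modes at collapse, but not the trained rank.

## 6 Conclusion

For a random predictor, the EMA rate controls the dimension of the representation. In the linear JEPA with an orthogonal predictor, matching that rate to the decay raises the trained rank by a factor between $\sqrt2$ and $2$. Gaussian predictors show the same limiting factor of two in their number of escaping modes.

## References

- Y. Ahmadian, F. Fumarola, K. D. Miller (2015). Properties of networks with partially structured and partially random connectivity. arXiv:1311.4672.
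- G. Anderson, A. Guionnet, O. Zeitouni (2010). *An Introduction to Random Matrices.* Cambridge University Press.
- M. Arbel, B. Terver, J. Ponce (2026). PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671.
- X. Chen, K. He (2021). Exploring simple Siamese representation learning. *CVPR.*
- J. L. De Melo Costa, S. W. Ahn, F. Popineau, A. Rimmel, B.-L. Doan (2026). Drive vs. Decay: On the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344.
- Y. Fyodorov, B. Khoruzhenko (2006). On absolute moments of characteristic polynomials of a certain class of complex random matrices. arXiv:math-ph/0602032.
- J.-B. Grill et al. (2020). Bootstrap your own latent. *NeurIPS.*
- A. Guionnet, M. Krishnapur, O. Zeitouni (2011). The single ring theorem. *Ann. of Math.* 174.
- U. Haagerup, F. Larsen (2000). Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.* 176.
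- A. Li, A. Efros, D. Pathak (2022). Understanding collapse in non-contrastive Siamese representation learning. arXiv:2209.15007.
- E. Littwin et al. (2024). How JEPA avoids noisy features. *NeurIPS.*
- E. Meckes, M. Meckes (2013). Spectral measures of powers of random matrices. arXiv:1210.2681.
- J. Ponce, B. Terver, M. Hebert, M. Arbel (2025). Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028.
- J. Prüss, G. Simonett, R. Zacher (2009). On convergence of solutions to equilibria for quasilinear parabolic problems. *J. Differential Equations* 246.
- M. Rudelson, R. Vershynin (2014). Invertibility of random matrices: unitary and orthogonal perturbations. *J. Amer. Math. Soc.* 27.
- A. Saxe, J. McClelland, S. Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR.*
- Y. Tian, X. Chen, S. Ganguli (2021). Understanding self-supervised learning dynamics without contrastive pairs. arXiv:2102.06810.

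## A The Escape Arc and the Arccosine Law

**Proof of Lemma 3.2.** For $\beta=\infty$ the first assertion is immediate. Otherwise put $s=(\beta+\sigma)/2$. The roots of (2) are $-s\pm(u+iv)$, where $u\ge0$ and

$$
(u+iv)^2=\Delta:=(\beta-\sigma)^2/4+\beta\gamma e^{-i\theta}.
$$

The first assertion follows from

$$
(u^2-s^2)(1+v^2/s^2)=\operatorname{Re}\Delta+\frac{(\operatorname{Im}\Delta)^2}{4s^2}-s^2=\beta\sigma m .
$$

As a function of $x=\cos\theta$, $m$ is concave, with value $\mu-1$ at $x=1$ and $-\mu-1$ at $x=-1$. If $\mu\le1$, its derivative $\mu-2h\mu^2x$ is positive. If $\mu>1$, it has exactly one zero in $(-1,1)$, namely (3). Finally, $m$ is strictly increasing in $h$ when $|x|<1$. ∎

**Proof of Corollary 4.1.** By Lemma 3.2, $\alpha e^{i\theta}$ is supercritical for $|\theta|<\pi f(\beta)$ and subcritical for $|\theta|>\pi f(\beta)$, and $0<f(\beta)<1$. The eigenangles of $O$ almost surely avoid the two endpoints, and they equidistribute as $d\to\infty$ (Meckes and Meckes, 2013). Theorem 3.3 gives the limit.

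Formula (3) equals $1/\mu$ at $h=0$ and $2/\mu-1$ at $h=\frac14$. Both angles increase with $\mu$, so they are largest at $\rho=\rho_\star$. The value $h=\frac14$ occurs at $\beta=\sigma$, while $h\to0$ uniformly on $K$ as $\beta\downarrow0$. Monotonicity in $h$ and the identity $\arccos(2/\mu-1)=2\arccos\mu^{-1/2}$ give the stated values.

For the ratio, put $\psi=\arccos\mu^{-1/2}$. Since $\cos\sqrt x$ is strictly convex on $[0,\pi^2]$,

$$
\cos(\sqrt2\,\psi)<\tfrac12(1+\cos2\psi)=\mu^{-1}<\cos\psi .
$$

Hence $\psi<\arccos\mu^{-1}<\sqrt2\,\psi$. Both $\psi$ and $\arccos\mu^{-1}$ tend to $\pi/2$ as $\mu\to\infty$. ∎

## B Full Proof of the Trained-Rank Theorem (Theorem 3.3)

Throughout, $c,C,\kappa$ denote positive constants independent of $t$ and $\zeta$. We first record a comparison principle.

**Lemma B.1.** Let $B\subset K$ be compact. Let $x(t)$ and $x_\zeta(t)$, $\zeta\in B$, be real, jointly continuous and $C^1$ in $t$. Suppose

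$$
\dot x\le\int_Bu_\zeta(x_\zeta-x)\,d\tau,\qquad
\dot x_\zeta\le-v_\zeta x_\zeta+v'_\zeta(x-x_\zeta)+Ce^{-\kappa_0U},
$$

where $U(t)=\int_0^t\!\int_Bu_\zeta\,d\tau\,ds$ and $\kappa_0>0$. Assume $u_\zeta\ge0$, $0<\dot U\le C$, $v_\zeta\ge c$ and $0\le v'_\zeta\le C$. Then $x,x_\zeta\le Ae^{-\kappa U}$ for some $A,\kappa>0$.

*Proof.* Put $\phi=Ae^{-\kappa U}$ with $\kappa\le\min(\kappa_0,\frac14)$. For large $A$, the inequalities $x<\phi$ and $x_\zeta<(1-2\kappa)\phi$ hold at $t=0$. Consider the first time at which one becomes an equality.

If $x=\phi$, then $\dot x\le-2\kappa\dot U\phi<\dot\phi$, which is impossible at a first contact. If $x_\zeta=(1-2\kappa)\phi$, then for small $\kappa$ and large $A$,

$$
\dot x_\zeta\le\big[-c/2+2\kappa C+C/A\big]\phi<-\kappa C\phi\le(1-2\kappa)\dot\phi .
$$

This is also impossible. ∎

Steps 1–6 treat finite $\beta$. Step 7 treats stop-gradient alone.

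### Step 1 – Reduction and boundedness

By uniqueness, all matrices in (4) stay diagonal in the basis $v_\ell$. Transposition conjugates their diagonal entries. After multiplying $\mathsf W$ and $\mathsf Y$ by $\varepsilon$, each $\ell$ gives a system in $C(K;\mathbb C)^2\times\mathbb C$:

$$
\dot w_\zeta=a\bar p(\rho y_\zeta-pw_\zeta),\qquad
\dot y_\zeta=\beta(w_\zeta-y_\zeta),\qquad
\dot p=\eta\int a(\rho y_\zeta-pw_\zeta)\bar w_\zeta\,d\tau .\tag{6}
$$

Here $w_\zeta(0)=y_\zeta(0)=\varepsilon$ and $p(0)=p_0:=p_\ell$. We often omit the subscript $\zeta$.

Put $n=\int|w|^2d\tau$. Differentiation gives the conservation law

$$
|p|^2=\Lambda+\eta n,\qquad \Lambda=|p_0|^2-\eta\varepsilon^2,\tag{7}
$$

and $\Lambda>0$ for small $\varepsilon$. The function $V_\zeta=|w|^2+a\rho^2|y|^2/\beta$ satisfies

$$
\dot V_\zeta=a(\rho^2-|p|^2)|w|^2-a|pw-\rho y|^2-a\rho^2|w-y|^2 .\tag{8}
$$

Together these give

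$$
\frac d{dt}\int V\,d\tau\le Cn-cn^2-c\int|w-y|^2d\tau\le C'-c'\int V\,d\tau .
$$

So $n$, $\int|y|^2d\tau$ and $p$ are bounded. Each pair $(w_\zeta,y_\zeta)$ solves a linear equation with bounded coefficients, and the solution is global.

### Step 2 – Subcritical directions vanish

Suppose $p_0$ is subcritical. With $p$ frozen at $p_0$, the equations for $(w_\zeta,y_\zeta)$ form a compact family of stable linear systems. Grönwall's inequality therefore gives $\delta_0>0$, independent of $\varepsilon$, such that

$$
|w|+|y|\le C\varepsilon e^{-ct}\qquad\text{as long as }|p-p_0|\le\delta_0 .
$$

On that time interval, (6) gives $|p-p_0|\le C\varepsilon^2$. For small $\varepsilon$ the interval is all of $[0,\infty)$. Thus $w,y\to0$, and $p$ converges to a subcritical value.

From now on $p_0$ is supercritical. By Lemma 3.2, $|p_0|<\rho_\star$, and after conjugation we may assume $\theta_0=\arg p_0\in[0,\pi)$. Take $\varepsilon$ so small that $\sqrt\Lambda e^{i\theta_0}$ is supercritical. The same lemma shows that

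$$
\sqrt\Lambda e^{i\theta}\ \text{ is supercritical for every }\theta\in[0,\theta_0].\tag{9}
$$

### Step 3 – An invariant cone

Let $\mathcal C=\{se^{i\phi}:s\ge0,\ 0\le\phi\le\theta_0\}$. This cone is closed and convex. On it, the functional $\varphi(z)=\operatorname{Re}(e^{-i\theta_0/2}z)$ satisfies $c_0|z|\le\varphi(z)\le|z|$, where $c_0=\cos(\theta_0/2)>0$.

With $g=y\bar w$, system (6) gives

$$
\dot g=-(\beta+a|p|^2)g+\beta|w|^2+a\rho|y|^2p,\qquad
\dot p=-\Big(\eta\int a|w|^2d\tau\Big)p+\eta\int a\rho g\,d\tau .
$$

Regard the moduli as given coefficients. Integrating factors turn this into a linear Volterra system with nonnegative kernels and forcing terms in $\mathcal C$. Its Picard iterates lie in $\mathcal C$, so $p,g\in\mathcal C$ for all time. The integral equation also writes $g$ as a positive number plus an element of $\mathcal C$, so $g\neq0$.

We may therefore define $z_\zeta=\rho y/w\in\mathcal C\setminus\{0\}$. Then

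$$
\dot p=\int\eta a|w|^2(z-p)\,d\tau,\qquad \dot z=\beta(\rho-z)+a\bar pz(p-z).\tag{10}
$$

Since $\frac d{dt}\varphi(z)\ge\beta\rho c_0-C(|z|+|z|^2)$, the modulus $|z|$ is bounded below. The variable $s=1/\bar z\in\mathcal C$ satisfies

$$
\dot s=ap+(\beta-a|p|^2)s-\beta\rho s^2 ,
$$

so $\frac d{dt}\varphi(s)\ge ac_0\sqrt\Lambda-C(|s|+|s|^2)$. Hence $|s|$ is bounded below too, and $c\le|z_\zeta|\le C$.

### Step 4 – Contraction of the phases

Write $p=Re^{i\theta}$ and $z_\zeta=R_\zeta e^{i\theta_\zeta}$, with angles in $[0,\theta_0]$. Equations (10) become

$$
\begin{aligned}
\dot\theta&=\int\eta a|w|^2\frac{R_\zeta}R\sin(\theta_\zeta-\theta)\,d\tau,\\
\dot\theta_\zeta&=-\frac{\beta\rho}{R_\zeta}\sin\theta_\zeta+aRR_\zeta\sin(\theta-\theta_\zeta),\\
\dot R&=\int\eta a|w|^2\big(R_\zeta\cos(\theta_\zeta-\theta)-R\big)\,d\tau,\\
\dot R_\zeta&=\beta(\rho\cos\theta_\zeta-R_\zeta)+aRR_\zeta\big(R-R_\zeta\cos(\theta-\theta_\zeta)\big).
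\end{aligned}
$$

Put $\mathcal I(t)=\int_0^tn\,ds$. On $[-\theta_0,\theta_0]$, the ratio $\sin x/x$ is bounded below by a positive constant. Lemma B.1 therefore applies to the angles, with $U$ comparable to $\mathcal I$.

It then applies to $x=R-\rho_\star$ and $x_\zeta=R_\zeta-\rho_\star$. For $\dot R$ we use $\cos\le1$, and for $\dot R_\zeta$ the angle bound controls the error from the cosines. We obtain

$$
\theta,\ \theta_\zeta,\ R-\rho_\star,\ R_\zeta-\rho_\star\ \le\ Ce^{-\kappa\mathcal I(t)}.\tag{11}
$$

### Step 5 – No return to collapse

The angle $\theta$ has a limit $\theta_\infty\in[0,\theta_0]$. If $\mathcal I$ is bounded, this follows from $|\dot\theta|\le Cn$. Otherwise it follows from (11).

By (9), $\hat p=\sqrt\Lambda e^{i\theta_\infty}$ is supercritical. By (7),

$$
|p-\hat p|\le Cn+o(1).
$$

Choose a compact set $B$ with $\tau(B)>0$ on which equation (2), evaluated at $\hat p$, has a root $\lambda_\zeta$ with $\operatorname{Re}\lambda_\zeta\ge c$. With $\sigma=a\Lambda$, define

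$$
\psi_\zeta=\beta w+(\sigma+\lambda_\zeta)y .
$$

Equations (2) and (6) give

$$
\dot\psi_\zeta=\lambda_\zeta\psi_\zeta+O\big(|p-\hat p|(|w|+|y|)\big).
$$

The cone prevents cancellation in $\psi_\zeta$. The numbers $\sigma+\lambda_\zeta$ and $\beta+\lambda_\zeta$ have positive real parts and equal imaginary parts, and their product has argument $-\theta_\infty$. So $\sigma+\lambda_\zeta$ has argument in $[-\theta_0,0]$. By Step 3, so does $w/y$. Hence $|\psi_\zeta|\ge c_0(\beta|w|+\sigma|y|)$.

It follows that, uniformly on $B$,

$$
\log|\psi_\zeta(t)|\ge ct-C\mathcal I(t)-o(t).
$$

By Step 1, $\int_B|\psi_\zeta|^2d\tau$ is bounded. Therefore $\liminf_{t\to\infty}\mathcal I(t)/t>0$, and the right side of (11) decays exponentially.

### Step 6 – Convergence

Put $X=\rho_\star-R$ and $X_\zeta=\rho_\star-R_\zeta$. Write $\mathsf e$ for any term that is $O(e^{-ct})$ uniformly in $\zeta$. By (11), the negative parts of $X$ and $X_\zeta$ are of this order. Also,

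$$
\begin{aligned}
\dot X&=\int\eta a|w|^2(X_\zeta-X)\,d\tau+\mathsf e,\\
\dot X_\zeta&=-\beta\big(X_\zeta-(\rho_\star-\rho)\big)+aRR_\zeta(X-X_\zeta)+\mathsf e,\\
\tfrac d{dt}\log|y_\zeta|&=\frac\beta{R_\zeta}\big(X_\zeta-(\rho_\star-\rho)\big)+\mathsf e .
\end{aligned}\tag{12}
$$

Let $B_\delta=\{\zeta\in K:\rho\ge\rho_\star-\delta\}$, which has positive measure. On $B_\delta$, the last two lines give

$$
\dot X_\zeta\ge cX-CX_\zeta+\mathsf e,\qquad \tfrac d{dt}\log|y_\zeta|\ge cX_\zeta-C\delta+\mathsf e .
$$

Integrating and using the boundedness of $X_\zeta$ yields

$$
\log|y_\zeta(t)|\ge c'\int_0^tX\,ds-C'\delta t-C',
$$

with constants independent of $\delta$. Since $\int|y|^2d\tau$ is bounded and $\delta$ is arbitrary, $\int_0^t|X|\,ds=o(t)$.

Now fix $\delta$. Outside $B_\delta$, identity (8) gives $\dot V_\zeta\le(-c_\delta+C|X|)V_\zeta$. Those modes therefore decay exponentially and uniformly.

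In the first line of (12), we may thus restrict the integral to $B_\delta$, with a total error $\mathsf e_1$ that is exponentially small. Apply Lemma B.1 on $B_\delta$ to

$$
x=X-\delta+\int_t^\infty\mathsf e_1\,ds,\qquad x_\zeta=X_\zeta-\delta+\int_t^\infty\mathsf e_1\,ds .
$$

Exponentially small errors are admissible because $U\le Ct$. Moreover $U\to\infty$, by Step 5 and the decay outside $B_\delta$. Hence $\limsup X\le\delta$, and $\limsup X_\zeta\le\delta$ on $B_\delta$.

Letting $\delta\downarrow0$ gives $p\to\rho_\star$. It also gives $y_\zeta/w_\zeta\to1$ wherever $\rho=\rho_\star$. By (7),

$$
n\to\varepsilon^2+(\rho_\star^2-|p_0|^2)/\eta>0 .
$$

### Step 7 – Stop-gradient alone

When $\beta=\infty$, we have $z_\zeta\equiv\rho$ and

$$
\tfrac d{dt}\log|w_\zeta|=aR(\rho\cos\theta-R).\tag{13}
$$

Equation (7) still holds, and $\dot n\le Cn-cn^2$ gives boundedness. Step 2 is unchanged. The equations for $\theta$ and $R$ give $0\le\theta\le\theta_0e^{-\kappa\mathcal I}$ and $R\le\rho_\star$ directly. Step 5 holds with $\psi_\zeta=w_\zeta$.

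The right side of (13) is at least $cX-C\delta+\mathsf e$ on $B_\delta$, and at most $-c_\delta+CX$ outside it. As in Step 6, $\int_0^tX\,ds=o(t)$ and the modes outside $B_\delta$ decay exponentially. Finally,

$$
\dot X\le\int_{B_\delta}\eta a|w|^2(\delta-X)\,d\tau+\mathsf e
$$

gives $\limsup X\le\delta$. Summing over $\ell$ completes the proof. ∎

## C Gaussian Encoders (Theorem 3.4)

### Step 1 – Bounded time intervals

Let $\Gamma_N$ be the random initial measure. Its total trace is bounded with probability tending to one. Let $\mathcal D(t)$ be the distance between the solutions of (4) for $\Gamma_N$ and for $\varepsilon^2I\tau$, taking the supremum over $K$. For $t\le T$, as long as $\mathcal D\le1$,

$$
\mathcal D(t)\le C_T\int_0^t\mathcal D\,ds+\eta\int_0^T\Big\|\int\mathsf E_\zeta\,(\Gamma_N-\varepsilon^2I\tau)(d\zeta)\,\mathsf W_\zeta^\top\Big\|\,ds .
$$

Here $\mathsf E$ and $\mathsf W$ belong to the isotropic solution, so they are deterministic and continuous. The entries of the inner integral have means tending to zero and variances $O(1/N)$, uniformly for $s\le T$. Grönwall's inequality gives $\sup_{t\le T}\mathcal D(t)\to0$ in probability. Since $\Gamma_N\to\varepsilon^2I\tau$ weakly in probability, $WW^\top$ converges as well. This proves part 1.

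### Step 2 – Reduction to a fixed dimension

Let $K=\{\zeta_1,\dots,\zeta_J\}$, with $\rho_1=\rho_\star$. For large $N$, the restriction of $W_0$ to the $j$th data eigenspace is $\Gamma_N(\{\zeta_j\})^{1/2}Q_j$, where $Q_j$ has orthonormal rows. The flow preserves the right factor $Q_j$.

Removing these factors leaves system (1) with $J$ square blocks $W_j$. Their initial values converge in probability to $\varepsilon\sqrt{\tau(\{\zeta_j\})}\,I$.

Put $r=|\mathcal S|$. By Appendix B, the isotropic solution is bounded, and its limit points lie on the manifold of equilibria

$$
\mathcal M=\{Y=W,\ \ W_j=0\ (j>1),\ \ \operatorname{rank}W_1=r,\ \ PW_1=\rho_\star W_1\}.
$$

Its dimension is $r(2d-r)+d(d-r)=d^2+r(d-r)$.

We use the generalised principle of linearised stability (Prüss et al., 2009). Suppose a smooth vector field vanishes on a manifold $\mathcal M$, and its Jacobian at a point of $\mathcal M$ has $\operatorname{codim}\mathcal M$ eigenvalues with negative real part. Then every solution that starts sufficiently near that point converges to a point of $\mathcal M$.

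By continuous dependence on initial conditions, part 2 follows once we verify this hypothesis at a limit point of the isotropic solution.

### Step 3 – The Jacobian at the limit

At a limit point, $P$ is normal. It has $r$ eigenvalues equal to $\rho_\star$, and the others are subcritical. The blocks $j>1$ decouple to first order, and their Jacobians $\mathcal J_{\zeta_j}(P)$ are stable by Lemma 3.2.

For the remaining variables $(W_1,Y_1,P)$, drop the index and put $E=a(\rho_\star Y-PW)$ and $\Delta=W-Y$. The Jacobian is $\mathcal A\mathcal T$, where $\mathcal T$ is the differential of $(E,\Delta)$ and

$$
\mathcal A(E,\Delta)=(P^\top E,\ \beta\Delta,\ \eta EW^\top).
$$

It has the same nonzero eigenvalues, with multiplicities, as

$$
\mathcal T\mathcal A(E,\Delta)=\big(a(\rho_\star\beta\Delta-PP^\top E-\eta EW^\top W),\ \ P^\top E-\beta\Delta\big).
$$

Diagonalise $P$ on the left and $W^\top W$ on the right. Each pair of eigenvalues $(p,s^2)$ gives a $2\times2$ block with characteristic equation (2), where

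$$
\gamma=a\rho_\star|p|,\qquad \sigma=a(|p|^2+\eta s^2).
$$

At fixed $\gamma$, the quantity

$$
\sigma m=\gamma\cos\theta+\frac{\beta\gamma^2\sin^2\theta}{(\beta+\sigma)^2}-\sigma
$$

is strictly decreasing in $\sigma$. So every block is stable, except the $r(d-r)$ blocks with $p=\rho_\star$ and $s=0$. Each of those has one zero root and one negative root.

Among these $3d^2$ variables there are therefore $2d^2-r(d-r)=3d^2-\dim\mathcal M$ stable eigenvalues, as required.

For $\beta=\infty$, delete $Y$ and $\Delta$. The eigenvalues of $\mathcal T\mathcal A$ are then $a(\rho_\star\bar p-|p|^2-\eta s^2)$. Exactly $d^2-r(d-r)=2d^2-\dim\mathcal M$ of them have negative real part. ∎

## D The Escape Count (Theorem 4.2 and Corollary 4.3)

We use two published results.

- **Invertibility** (Rudelson and Vershynin, 2014, Theorem 1.3). Let $D$ be complex diagonal with $\max|D_j|\le K_0$ and $\max|D_i^2-D_j^2|\ge\delta_0$, where $K_0\ge1$ and $0<\delta_0<1$. For Haar $O\in O(d)$ and $t>0$, we have $\mathbb P(s_{\min}(D-O)\le t)\le t^c(K_0d/\delta_0)^C$, with absolute constants $c,C>0$.
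- **Concentration** (Anderson et al., 2010, Section 4.4). If $\phi$ is $\ell$-Lipschitz on $SO(d)$ in Frobenius norm and $d\ge3$, then $\mathbb Ee^{s(\phi-\mathbb E\phi)}\le e^{Cs^2\ell^2/d}$ for all real $s$.

### Step 1 – A determinant estimate

**Lemma D.1.** Suppose $\max|D_j|\le d^C$ and $\max|D_i^2-D_j^2|\ge d^{-C}$. Then, in probability,

$$
\frac1d\log|\det(D-O)|^2-\max_{0\le u\le1}\frac1d\sum_j\log\big((1-u)|D_j|^2+u\big)\to0 .
$$

*Proof.* Put $M=D-O$ and $\phi_\delta=\log\det(M^*M+\delta^2I)$.

Distinct minors of $O$ are orthogonal in $L^2$, by invariance under sign changes of rows and columns. By Cauchy–Binet and permutation invariance, a minor of size $k$ has second moment $1/\binom dk$. Now expand

$$
e^{\phi_\delta}=\sum_j\delta^{2j}\!\!\sum_{|I|=|J|=d-j}\!\!|\det M_{IJ}|^2,\qquad
\det M_{IJ}=\sum_{T\subset I\cap J}\pm D_T\det O_{I\setminus T,\,J\setminus T},
$$

where $D_T=\prod_{i\in T}D_i$. Writing $l=|T|$, we get

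$$
\mathbb Ee^{\phi_\delta}
=\sum_T|D_T|^2\sum_{j=0}^{d-l}\delta^{2j}\frac{\binom{d-l}j^2}{\binom d{l+j}}
=\sum_T\frac{|D_T|^2}{\binom dl}\sum_{j=0}^{d-l}\delta^{2j}\binom{d-l}j\binom{l+j}j .
$$

The last inner sum lies between $1$ and $\sum_j(d\delta)^{2j}/(j!)^2\le e^{2d\delta}$. Hence

$$
A\le\mathbb Ee^{\phi_\delta}\le e^{2d\delta}A,\qquad A:=\sum_T|D_T|^2\Big/\binom d{|T|}.
$$

Let $\Pi(u)=\prod_j((1-u)|D_j|^2+u)$. The beta integral gives $A=(d+1)\int_0^1\Pi\,du$. Since $(1-u)^lu^{d-l}\le1/\binom dl$, we obtain $\max\Pi\le A\le(d+1)\max\Pi$.

The function $\phi_\delta$ is $\ell$-Lipschitz with $\ell=\sqrt d/\delta$. A coordinate reflection exchanges the two components of $O(d)$ and moves each matrix by $2$. The two conditional means of $\phi_\delta$ thus differ by at most $2\ell$. Concentration gives

$$
\phi_\delta=\log\mathbb Ee^{\phi_\delta}+O(\ell+\ell^2/d)
$$

with probability tending to one. For $\delta_1=d^{-1/4}$ and $\delta_2=d^{-1/8}$, both $\phi_{\delta_1}$ and $\phi_{\delta_2}$ therefore equal $\log A+O(d^{7/8})$.

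Every singular value of $M$ contributes a nonnegative amount to $\phi_{\delta_2}-\phi_{\delta_1}$. For large $d$, each one below $\delta_2/2$ contributes at least $\log2$, so there are $O(d^{7/8})$ of these. By the invertibility bound, all exceed $d^{-C'}$ with probability tending to one. Thus

$$
0\le\phi_{\delta_1}-\phi_0\le O(d^{7/8}\log d)+4d\,\delta_1^2/\delta_2^2=o(d).\qquad\blacksquare
$$

### Step 2 – The limiting spectrum

By conditioning and passing to subsequences, we may take $S$ deterministic. Put $x_j=s_j^2$ and $O=U^\top V$. A Schur complement shows that the eigenvalues of $\mathcal J_\zeta(P_0)/(a\alpha^2)$ are the roots of

$$
q_d(\lambda)=\det\big[(1+\lambda/b)(\lambda+S^2)-\mu SO\big]=\det(\mu S)\det(D-O),
$$

where

$$
D_j=\frac{(1+\lambda/b)(\lambda+x_j)}{\mu s_j}.
$$

Fix a non-real $\lambda$. The map $x\mapsto(\lambda+x)^2/x$ takes each value at most twice, and $\nu$ has at least three positive support points. Lemma D.1 therefore applies. It gives, in probability,

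$$
\frac1d\log|q_d(\lambda)|\to\log|1+\lambda/b|+\int\log|\lambda+x|\,d\nu+G(\lambda),
$$

where

$$
G(\lambda)=\frac12\max_{0\le u\le1}\int\log(1-u+uL)\,d\nu .
$$

To pass to the limit inside the maximum, note that convergence is uniform for $u\le1-\delta$. Replacing $u$ by $(1-\delta)u$ lowers each logarithm by at most $-\log(1-\delta)$. The function $G$ vanishes for large $|\lambda|$, because $L<1$ there.

The measures $\varrho_d=\frac1d\sum_{q_d(\lambda)=0}\delta_\lambda$ have bounded mass and lie in a fixed disc. Their logarithmic potentials are therefore bounded in $L^2_{\rm loc}$, and the convergence above holds in $L^1_{\rm loc}$ in probability. Taking Laplacians gives

$$
\varrho_d\to\varrho=\delta_{-b}+\check\nu+\frac1{2\pi}\nabla^2G
$$

weakly in probability. Here $\check\nu$ is the image of $\nu$ under $x\mapsto-x$. When $b=\infty$, the term $\delta_{-b}$ is omitted, as is $1/(\lambda+b)$ below.

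### Step 3 – The mass in the right half-plane

Put $J(\xi)=\frac1{2\pi}\int_{\mathbb R}G(\xi+i\omega)\,d\omega$. The projection of $\varrho$ on the real axis is $\delta_{-b}+\check\nu+J''$. Hence, for almost every $\xi>-b$,

$$
\varrho(\operatorname{Re}\lambda>\xi)=-J'(\xi)+\nu(x<-\xi).\tag{14}
$$

For non-real $\lambda$, the equation $L(\lambda,x)=1$ has at most two solutions $x$. The objective defining $G$ is thus strictly concave in $u$. Its maximiser is unique and depends continuously on $\lambda$.

For $\lambda=\xi+i\omega$, put

$$
k(\lambda,x)=-\tfrac12\partial_\xi\log L=\operatorname{Re}\Big[\frac1{\lambda+x}+\frac1{\lambda+b}\Big].
$$

Then $|k|\le1/|\omega|$ and $\int_{\mathbb R}|k|\,d\omega\le2\pi$. For $\omega\neq0$, $G$ is a maximum of uniformly Lipschitz functions of $\xi$. Wherever it is differentiable, its derivative is that of the maximising function, namely $-\int\chi k\,d\nu$. Fubini's theorem gives

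$$
-J'(\xi)=\frac1{2\pi}\iint\chi k\,d\omega\,d\nu\qquad\text{for almost every }\xi .
$$

The right side is continuous at $\xi=0$. Indeed, for each $x>0$, $k$ converges in $L^1(d\omega)$ as $\xi\to0$, while $\chi\in[0,1]$ converges pointwise for $\omega\ne0$. Bounded convergence in $x$ then applies. By symmetry in $\omega$, the value at $\xi=0$ is (5).

Since $\nu(\{0\})=0$, the monotone left side of (14) is also continuous at zero. Thus $\varrho$ gives no mass to the imaginary axis and mass $F(\mu,b)$ to the open right half-plane. Weak convergence proves Theorem 4.2. ∎

### Step 4 – Proof of Corollary 4.3

1. By concavity, $u(i\omega)>0$ exactly when $\int L(i\omega,x)\,d\nu>1$. As $\omega\downarrow0$, this integral increases to $\mu^2\int x^{-1}d\nu$, whatever the value of $b$.

2. Each kernel in (5) integrates to $\pi/2$. Also $\chi\le1$, and $\chi=0$ for large $\omega$.

3. Fix $M\ge1$. For $0<\omega\le M\max(1,b)$ and $x$ in the support of $\nu$,
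$$
L(i\omega,x)\ge c_M\,x\,\mu^2\min(b,1/b)^2 .
$$
The derivative of the objective at $u=\frac12$ is $2\int\frac{L-1}{L+1}\,d\nu$, which tends to $2$ uniformly on this range. So eventually $u\ge\frac12$, and $\chi\ge L/(1+L)\to1$ uniformly on the range for each $x>0$. The two kernels, divided by $\pi$, have total mass $1-O(1/M)$ there. Letting $M\to\infty$ gives $F\to1$. ∎
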